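# WHAT A NON-PARAMETRIC STATE-SPACE MODEL REVEALS ABOUT ITS LATENT CAUSAL GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

State-space models with non-parametric transitions are used to recover latent causal processes from time series. We determine exactly what they identify, generically, about the latent causal graph when the emission is also non-parametric. The answer is the graph's *source structure*: the number of autonomous sources, and the groups of sources that are joined through common descendants. This structure is determined by the autocovariances of functions of the observations. Conversely, no Baire-generic assumption separates two graphs with the same source structure, even given the law of the entire observed process. Thus a collider can be distinguished from a chain, while a chain, a fork, a cycle and a single scalar process cannot be distinguished from one another. The latent states are generically unidentifiable even when the graph is known. We also disprove the conjectured identifiability of models with hidden continuous change factors, even for noiseless emissions.

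## 1 INTRODUCTION

State-space models explain a time series $\mathbf x_t$ through latent processes $\mathbf z_t$. In fully non-parametric form, with mutually independent noise terms, they read

$$\underbrace{z_{jt}=f_j(\mathbf z_{\mathrm{Pa}(j),t-1},\epsilon_{jt})}_{\text{Transition}},\qquad \underbrace{\mathbf x_t=g(\mathbf z_t,\eta_t)}_{\text{Emission}}.\tag{1}$$

If the emission is noiseless and invertible, a variability condition identifies the latent processes and their graph (Yao et al., 2022). The paper *Non-Parametric State-Space Models: Identifiability, Estimation and Forecasting* (cited as NPSSM) studies post-nonlinear noisy emissions and leaves two questions open. One is the general emission in Eq. (1). The other is a model with hidden change factors, which its authors expect to be identifiable on the basis of simulations.

Later work addresses general emissions by assuming that certain integral operators are injective (Li et al., 2025; Fu et al., 2026). Injectivity, like variability, holds for generic models. We therefore ask what can be identified under any generic assumption at all.

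Our contributions are as follows:

- We show that two latent graphs can be generically distinguished if and only if their source structures differ (Theorem 1).
- We show that a generic model has infinitely many inequivalent alternatives with the same graph and the same observed law. If it has one source, it has such alternatives on every one-source graph of every size (Theorem 2).
- We show that hidden change factors can generically absorb any given diffeomorphism of the latent space (Theorem 3).

## 2 PROBLEM FORMULATION

### 2.1 NON-PARAMETRIC EMISSION AND IDENTIFIABILITY

Let $\mathcal G$ be a directed graph on $\{1,\dots,n\}$, with $i\to j$ when $i\in\mathrm{Pa}(j)$. Cycles are allowed. **Throughout, every node has a self-loop.** Let $\mathbf z_t\in\mathbb T^n$ and $\mathbf x_t\in\mathbb T^r$, where $\mathbb T=\mathbb R/\mathbb Z$ and $r\ge1$ is fixed.

A *kernel* is a smooth, strictly positive conditional density. A model consists of kernels $p_j(z_j'\mid z_{\mathrm{Pa}(j)})$ and $g(x\mid z)$, run in its unique stationary regime. Conditional quantile functions put it in the form (1). Cutting each circle and applying the Gaussian quantile function carries our counterexamples to Euclidean spaces.

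The models form a Polish space $\mathcal M_{\mathcal G}$ in the $C^\infty$ topology. A property is *generic* if it holds on a comeager set, that is, on a set containing a countable intersection of dense open sets. Two models are *twins* if they give the same law to the whole process $(\mathbf x_t)_{t\in\mathbb Z}$.

**Definition 1** (Source structure). *A source is a strongly connected component with no incoming edge from outside. For a node set $Q$, let $\mathrm{src}(Q)$ be the set of sources from which some node of $Q$ is reachable. A nonempty $Q$ is linked if it cannot be split into two nonempty parts with disjoint source sets. The source structure is*

$$\mathcal B(\mathcal G)=\{\mathrm{src}(Q):Q\text{ is linked}\}.$$

*Two source structures are isomorphic if a bijection of the sources carries one onto the other.*

Equivalently, start from the sets $\mathrm{src}(j)$ and take unions of intersecting members. The result contains all singletons and is a building set in the sense of Postnikov (2009).

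For $C\in\mathcal B(\mathcal G)$, take the closed span of the functions of $z_Q$ with zero Lebesgue mean in each coordinate of $Q$, over all linked $Q$ with $\mathrm{src}(Q)=C$. Compress the transition operator to this space. Its nonzero eigenvalues are the *primitive eigenvalues of type $C$*.

**Definition 2** (Regular model). *A model is regular if the following hold.*

1. *(Completeness) The transition and emission operators and their transposes are injective on finite signed measures.*
2. *(Minimality) Each $p_j$ depends on each of its parents.*
3. *(Variability) For every $z'$, the $2n$ functions $\partial_{z_j'}\log p_j$ and $\partial_{z_j'}^2\log p_j$ of $z$ are linearly independent modulo constants.*
4. *(Non-resonance) Every type has a primitive eigenvalue. The primitive eigenvalues, listed with multiplicity, satisfy no nontrivial finite relation $\prod_l\lambda_l^{k_l}=1$ with $k_l\in\mathbb Z$.*

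Condition 3 is condition 3 of Theorem 1 in NPSSM. Regularity is generic in every $\mathcal M_{\mathcal G}$ (Lemma 7).

**Theorem 1.** *Let $\mathcal G$ and $\tilde{\mathcal G}$ be graphs, possibly of different sizes.*

1. *If two regular models on these graphs are twins, then $\mathcal B(\mathcal G)\cong\mathcal B(\tilde{\mathcal G})$. Equality of the laws of the pairs $(\mathbf x_0,\mathbf x_t)$, $t\ge1$, suffices.*
2. *If $\mathcal B(\mathcal G)\cong\mathcal B(\tilde{\mathcal G})$, then for all comeager sets $\mathcal R\subset\mathcal M_{\mathcal G}$ and $\tilde{\mathcal R}\subset\mathcal M_{\tilde{\mathcal G}}$, some model in $\mathcal R$ has a twin in $\tilde{\mathcal R}$.*

Part 2 allows any countable list of generic assumptions to be imposed on both models. For many pairs of graphs we can say more. Define the *noise level*

$$\nu(M)=\max_z\iint \operatorname{dist}(x,x')\,g(x\mid z)\,g(x'\mid z)\,dx\,dx'.$$

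It is positive and is unchanged by any relabeling of the latent space.

**Theorem 2.** *Identify $\mathcal B(\mathcal G)$ with $\mathcal B(\tilde{\mathcal G})$ by an isomorphism. Suppose a map $\varphi$ from the nodes of $\mathcal G$ to those of $\tilde{\mathcal G}$ sends edges to edges and satisfies $\mathrm{src}(\varphi(j))=\mathrm{src}(j)$. Let $\tilde{\mathcal R}\subset\mathcal M_{\tilde{\mathcal G}}$ be comeager. Then a generic $M\in\mathcal M_{\mathcal G}$ has twins in $\tilde{\mathcal R}$ with arbitrarily small noise level.*

If both graphs have one source, a constant $\varphi$ works. Hence neither the edges nor the latent dimension is identifiable. If $\tilde{\mathcal G}=\mathcal G$, the identity works. Hence, even with a known graph, the latent state is not identifiable up to an invertible transformation.

### 2.2 NON-STATIONARY MODELS WITH HIDDEN CHANGE FACTORS

The non-stationary model of NPSSM adds an autonomous hidden process:

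$$\underbrace{c_{jt}\sim p_j(\cdot\mid \mathbf c_{\mathrm{Pa}(j),t-1})}_{\text{Change factors}},\qquad \underbrace{z_{it}\sim g_i(\cdot\mid\mathbf z_{t-1},\mathbf c_t)}_{\text{Latent transition}}.\tag{2}$$

All draws use independent noise. Fix the graph of the change factors, which may be a single node, and the dimension of $\mathbf z_t$. Let $\mathcal N$ be the space of these kernels on tori.

**Theorem 3.** *Let $h$ be any smooth diffeomorphism of the $\mathbf z$-space, and let $\mathcal R\subset\mathcal N$ be comeager. For a generic model in $\mathcal N$, some model in $\mathcal R$ has a latent process $(\tilde{\mathbf z}_t)_t$ with the law of $(h(\mathbf z_t))_t$.*

Composing the emission with $h^{-1}$ makes the two models twins. This preserves the classes of noiseless, additive and post-nonlinear emissions. Choosing an $h$ that mixes coordinates disproves component-wise identifiability in each class.

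## 3 PROOF FRAMEWORK

**Recovering the Sources** The autocovariances determine the nonzero spectrum of the transition operator. Subsystems with disjoint sources are independent, so their eigenvalues multiply. Non-resonance lets us recover the source structure from these products.

**Matching the Entire Law** We insert an intermediate variable between consecutive states, so that one kernel determines the observed law. The map from mechanisms to this kernel is open (Lemma 2). Any small admissible change in the kernel can be produced by small, rapidly oscillating changes in the mechanisms.

**Changing the Graph** We embed these kernels in a space that depends only on the source structure. Up to changes of basis and limits, each graph reproduces all small perturbations in that space (Lemma 5). The main obstacle is that new states create unwanted eigenvalues in combination with distant descendants. We cancel these with a signed reset signal that travels along the edges. A category argument then turns approximation into equality.

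Complete proofs are in the Appendix.

## 4 RELATED WORK

**Identifiability of State-Space Models** Finite-state hidden Markov models are identifiable under rank conditions (Allman et al., 2009; Gassiat et al., 2016). For continuous states, Gassiat et al. (2020) and Hälvä et al. (2021) allow unknown additive noise. Balsells-Rodas et al. (2026) treat finitely many hidden regimes, and Fan et al. (2026) treat continuous mechanism changes using finitely many domains. These are structural restrictions and are consistent with our results. Cui & Xu (2026) find ambiguity of the latent dimension in static models with flexible latent distributions.

**Identification through Injective Operators** The closest results are Theorem 1 of Li et al. (2025) and the latent-space theorem of Fu et al. (2026). They apply the argument of Hu & Schennach (2008) to consecutive observations and conclude uniqueness up to relabeling; see Deaner (2023) for this form of the argument. Regular models satisfy their boundedness, injectivity and distinctness hypotheses, so Theorem 2 shows that these hypotheses do not suffice. That argument invokes uniqueness of the spectral decomposition of a bounded operator. The operator being diagonalized contains the inverse of a compact operator and need not be bounded.

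**Techniques** Product spectra appear in spectral ICA (Singer, 2006), and generic completeness in Andrews (2017). Exchanging $UV$ and $VU$ is the basic move of shift equivalence (Williams, 1973). Our oscillatory corrections are in the spirit of Nash (1954). Conditions (T1)–(T2) below are the no-signalling and independence constraints for networks (Gisin et al., 2020). We also use category-preserving maps (Melleray & Tsankov, 2013), Kronecker substitution, the Knothe–Rosenblatt map and Brauer's rank-one eigenvalue shift.

## 5 EXAMPLES

By Theorem 1, graphs in different rows of Table 1 can be generically distinguished, and graphs in the same row cannot.

Table 1: Source structures of small graphs. Self-loops are omitted.

| Graphs | Source structure |
|---|---|
| One node; a chain; a fork; a cycle; a complete graph | $\{1\}$ |
| Two isolated nodes; two disjoint chains | $\{1\},\{2\}$ |
| $1\to3\leftarrow2$; the same with $3\to4$ | $\{1\},\{2\},\{1,2\}$ |
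| Three sources with one common child | singletons, $\{1,2,3\}$ |
| $1\to4\leftarrow2\to5\leftarrow3$; the same with a common child of $1,2,3$ | singletons, $\{1,2\},\{2,3\},\{1,2,3\}$ |

## 6 CONCLUSION AND FUTURE WORK

Under a non-parametric emission, the generically identifiable part of the latent graph is exactly its source structure. Twins give identical forecasts at every horizon, so neither likelihood nor forecasting accuracy can choose between them. Recovering more requires further information, such as a structural restriction on the emission.

Our results concern smooth lag-one models with self-loops, and genericity is topological. Theorem 1 gives no finite-sample test. We do not settle the stationary post-nonlinear case. Longer lags, graphs without self-loops and measure-theoretic notions of genericity remain to be studied.

# APPENDIX

## A1 OPENNESS OF LATENT NETWORKS

### A1.1 NOTATIONS AND PRELIMINARIES

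Write $\|\cdot\|_l$ for the $C^l$ norm. Let $\phi$ be a trigonometric polynomial on $\mathbb T^k$ of degree less than the integer $L$ in each variable, and let $\psi$ be smooth. Comparing frequencies gives

$$\int\phi(s)\psi(Ls)\,ds=\int\phi\int\psi,\qquad \int_{\mathbb T}\phi(s,Ls,\dots,L^{k-1}s)\,ds=\int\phi.\tag{3}$$

We call the curve in the second identity a *Kronecker curve*.

A continuous map $\Psi:X\to Y$ of Polish spaces is *category-preserving* if the image of every nonempty open set is somewhere dense. Continuous open maps have this property.

**Lemma 1.** *Under such a map, preimages of meager sets are meager. If $R\subset X$ is comeager, then $\overline{\Psi(X)}\setminus\Psi(R)$ is meager in $Y$.*

*Proof.* The preimage of a closed nowhere dense set is closed with empty interior. This gives the first claim.

For the second, we may take $R$ to be a dense $G_\delta$. Then $\Psi(R)$ is analytic, so it has the Baire property (Kechris, 1995, Theorem 21.6). If the claim fails, $\Psi(R)$ is meager in some nonempty open $W\subset\overline{\Psi(X)}$. Then $R$ is meager in the nonempty open set $\Psi^{-1}(W)$, a contradiction. ∎

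### A1.2 THE OPEN MAPPING LEMMA

A *network* has inputs $a_1,\dots,a_n$, a side input $u$, hidden variables $s_1,\dots,s_n\in\mathbb T$ and outputs $w_1,\dots,w_q$, all on tori. Output $j$ sees a nonempty set $P(j)$ of hidden variables. Only the outputs in a given set $J$ see $u$. For a tuple of kernels $F=(v_i,f_j)$, put

$$\Phi(F)(w\mid a,u)=\int\prod_i v_i(s_i\mid a_i)\prod_j f_j(w_j\mid s_{P(j)},u)\,ds.$$

Write $T_Q$ for the marginal of a kernel $T$ on $w_Q$. The map $\Phi$ takes values in the Polish space $\mathcal T$ of kernels satisfying:

- **(T1)** $T_Q$ depends on $a$ only through $a_{P(Q)}$, and it does not depend on $u$ if $Q\cap J=\emptyset$.
- **(T2)** $T_{Q\cup Q'}=T_QT_{Q'}$ whenever $P(Q)\cap P(Q')=\emptyset$.

A nonempty $Q$ is *connected* if it cannot be split into two nonempty parts with disjoint sets $P(\cdot)$.

**Lemma 2.** *$\Phi$ is continuous and open as a map into $\mathcal T$.*

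*Proof.* Continuity is clear. Fix $F$ and $l$. Let $F_R$ be the Fourier truncation of $F$ to degree $R$ in each hidden variable. It is normalized, positive for large $R$, and converges to $F$ faster than any power of $R$ in every $C^k$ norm.

Put $T=\Phi(F_R)$. We claim that there is $l'$ with the following property. Whenever $T'\in\mathcal T$ and $\Delta=\|T'-T\|_{l'}\le1$, there is a smooth, normalized, possibly signed $F'$ with

$$\Phi(F')=T',\qquad \|F'-F_R\|_l\lesssim R^l\Delta^{1/(n+q)}.\tag{4}$$

Implied constants depend on $F$ and $l$, but not on $R$ or $T'$.

The claim implies openness. Choose $R$ large, and then $T'$ close to $\Phi(F)$. By (4), $\|F'-F\|_l$ is as small as desired, and in particular $F'$ is positive.

*Step 1: the required corrections.* Define $H_Q$ recursively by

$$T'_S=\sum_{Q\subset S}T_{S\setminus Q}H_Q,\qquad S\subset\{1,\dots,q\}.\tag{5}$$

Then $H_\emptyset=1$. By induction, each other $H_Q$ obeys (T1), integrates to zero in each $w_j$ with $j\in Q$, and satisfies $\|H_Q\|_{l'}\lesssim\Delta$. Uniqueness in (5) shows that the $H_Q$ factorize as in (T2).

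Expand the $H_Q$ with $Q$ connected in the real trigonometric product basis. List all terms, including zero terms, by nondecreasing frequency as

$$\theta_k\prod_{i\in P(Q_k)}\phi_{ki}(a_i)\prod_{j\in Q_k}\psi_{kj}(w_j,u),\qquad\theta_k\ge0.$$

The sign is absorbed into one factor. Any dependence on $u$ is assigned to one $j\in Q_k\cap J$. Each $\psi_{kj}$ has mean zero in $w_j$.

The $k$th frequency lies between constant multiples of $k^{1/D}$ and $k$, where $D$ is the total dimension. So for large enough $l'$,

$$\theta_k\lesssim\Delta\,k^{-2n-(n+q)(2l+2)}.$$

*Step 2: realizing each term.* Divide $(\frac1{k+1},\frac1k)$ into $2^q$ equal cells, labeled by the sign vectors $(\sigma_1,\dots,\sigma_q)$. Regard each $\sigma_j$ as a function on these cells. Let $\rho_k\ge0$ consist of one rescaled copy of a fixed smooth bump inside each cell. For $\omega\in\mathbb T^n$, set

$$\dot v_i=\sum_{k:\,i\in P(Q_k)}\alpha_k\phi_{ki}\,\rho_k(\omega_i)\prod_{j\in Q_k:\,i\in P(j)}\sigma_j(\omega_i),\qquad \dot f_j=\sum_{k:\,j\in Q_k}\alpha_k\psi_{kj}\prod_{i\in P(j)}\rho_k(\omega_i)\sigma_j(\omega_i).$$

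Then $\int\dot v_i\,d\omega_i=0$ and $\int\dot f_j\,dw_j=0$. We will choose the $\alpha_k$ so that

$$\int\prod_i(1+\dot v_i)\prod_{j\in Q}\dot f_j\,d\omega=H_Q\quad\text{for all }Q.\tag{6}$$

Both sides factorize, so it suffices to treat connected $Q$. Factors with $i\notin P(Q)$ integrate to one. Expand the others, and consider a term that uses $\dot v_i$ exactly for $i\in I$. Disjointness of the supports forces all its factors to have the same index $k$, with $Q\subset Q_k$.

For $j\in Q_k$ and $i\in P(j)$, the sign $\sigma_j(\omega_i)$ makes the integral vanish unless $j\in Q\Leftrightarrow i\in I$. Since $Q_k$ is connected, only $Q=Q_k$ and $I=P(Q_k)$ survive.

The surviving coefficient is $\alpha_k^{n_k}\mu_k$. Here $n_k=|Q_k|+|P(Q_k)|\le n+q$, and $\mu_k\gtrsim k^{-2n}$ is a product of integrals of powers of $\rho_k$. Take

$$\alpha_k=(\theta_k/\mu_k)^{1/n_k}\lesssim\Delta^{1/(n+q)}k^{-2l-2}.$$

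This gives (6). The $k$th summands have $C^l$ norm $\lesssim\alpha_kk^{2l}$, so $\|\dot v_i\|_l,\|\dot f_j\|_l\lesssim\Delta^{1/(n+q)}$. The sums are smooth because $\theta_k$ decays faster than every power of $k$.

*Step 3: inserting the corrections.* Put $L=(q+1)R+1$ and $\omega=Ls$. Define $F'$ from the kernels of $F_R$ by $v_i'=v_i(1+\dot v_i)$ and $f_j'=f_j+\dot f_j$. By (3), these are normalized. By (3), (6) and (5),

$$\Phi(F')=\sum_QT_{Q^c}H_Q=T'.$$

The substitution costs a factor $O(R^l)$ in the norm, which proves (4). ∎

**Lemma 3.** *Suppose some scalar outputs see all hidden variables and $u$. Replace the product of their kernels by an arbitrary joint kernel $g(w\mid s,u)$. The resulting network kernel is a limit of kernels $\Phi(F)$ in which the joint noise level of these outputs tends to zero.*

*Proof.* Let $\Theta(s,u,\cdot)$ be the Knothe–Rosenblatt map from the uniform law to $g(\cdot\mid s,u)$. Its coordinates invert the successive conditional distribution functions, which are circle diffeomorphisms. So $\Theta$ is smooth in all arguments.

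Append a uniform seed $\xi$ to $s_1$. Give output $j$ the kernel $\kappa(w_j-\Theta_j(s,u,\xi))$, where $\kappa$ is a positive smooth approximate identity. As $\kappa$ concentrates, the network kernel converges in $C^\infty$ to the desired one, and the noise level tends to zero.

Now truncate the Fourier series in $(s,\xi)$ at high degree, and restrict $(s_1,\xi)$ to a Kronecker curve. For large $L$, (3) shows that the restriction preserves the normalizations and the network kernel. It cannot increase the noise level, and it makes the first hidden variable scalar again. ∎

### A1.3 FACTORIZED MODELS

Let $\mathcal F_{\mathcal G}$ be the space of tuples of kernels

$$F=\big(v_j(z_j\mid a_j),\ f_j(b_j\mid z_{\mathrm{Pa}(j)}),\ g(x\mid z)\big).$$

Let $\pi(F)\in\mathcal M_{\mathcal G}$ have emission $g$ and transitions

$$p_j(z_j'\mid z_{\mathrm{Pa}(j)})=\int f_j(b_j\mid z_{\mathrm{Pa}(j)})\,v_j(z_j'\mid b_j)\,db_j.$$

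Lemma 2, with one hidden variable and one output for each $j$, shows that $\pi$ is open. Its image is dense: take $f_j=p_j$ and let $v_j$ be an approximate identity.

We also regard $F$ as a network with inputs $a$, hidden variables $z$ and outputs $(x,b_1,\dots,b_n)$. Write $\mathcal T_{\mathcal G}$ for its target space. For $T\in\mathcal T_{\mathcal G}$, define

$$(T_x\phi)(a)=\int T(x,b\mid a)\phi(b)\,db,\qquad K=\int T_x\,dx.$$

Conditions (T1)–(T2) constrain only $K$, because $x$ sees every hidden variable.

Feeding each output $b$ back as the next input $a$ generates the model $\pi(F)$. The kernel of $K^N$ converges uniformly to the stationary density of $a$. Hence, for $T=\Phi(F)$,

$$p(x_1,\dots,x_t)=\lim_{N\to\infty}\operatorname{tr}(T_{x_1}\cdots T_{x_t}K^N).\tag{7}$$

So the *traces* $\operatorname{tr}(T_{x_1}\cdots T_{x_t})$, over all $t$ and all $x_1,\dots,x_t$, determine the observed law.

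## A2 REMOVING THE GRAPH

### A2.1 A SPACE THAT DEPENDS ONLY ON THE SOURCE STRUCTURE

From now on, connectedness of node sets refers to $P=\mathrm{Pa}$. A node set is *ancestral* if it contains its parents.

Every linked ancestral set is connected. Indeed, if it splits into parts with disjoint parent sets, the self-loops force both parts to be ancestral. They then have disjoint source sets. In particular, for $C\in\mathcal B=\mathcal B(\mathcal G)$, the set

$$N(C)=\{j:\mathrm{src}(j)\subset C\}$$

is ancestral, linked and connected, with source set $C$.

**Monomials.** Let $e_0=1,e_1,e_2,\dots$ be the real orthonormal trigonometric basis on $\mathbb T$. We call its members *letters*. A *monomial* is a product of one letter per node. Its support is the set of nodes with a nonconstant letter. Let $E_d$ be the span of the monomials in $e_0,\dots,e_d$.

Normalization and (T1)–(T2) say that $K$ is *local*:

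- $K1=1$.
- $Km$ involves only the parents of the support of $m$.
- $K(mm')=Km\,Km'$ when the two supports have disjoint parent sets.

A local operator is freely specified by its values on monomials with connected support, subject to the second condition.

**Generators.** A *generator of type $C$* is a monomial whose support is linked and has source set $C$. Every monomial factors uniquely into generators of pairwise disjoint types, and every such product is a monomial. Let $E[C]$ be the closed span of the products whose types are all contained in $C$.

Number the generators of type $C$ as $y_{C,1},y_{C,2},\dots$, by nondecreasing largest letter index. Give $\prod_ly_{C_l,k_l}$ the size $\prod_l(1+k_l)$. Size and frequency bound each other polynomially. Thus smooth integral kernels correspond, topologically, to matrices that decay faster than any power of the row and column sizes.

Call an operator $K$ *multiplicative* if $K1=1$, $Ky_{C,k}\in E[C]$, and $K(\prod y_l)=\prod Ky_l$ for generators of disjoint types. Local operators are multiplicative. Compositions of multiplicative operators are multiplicative.

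Order families of disjoint types by requiring each member of the smaller family to lie in a member of the larger. A multiplicative operator is block triangular in this finite order. Its diagonal blocks are

$$K_{C_1}\otimes\cdots\otimes K_{C_k},\qquad C_1,\dots,C_k\in\mathcal B\text{ disjoint},\quad k\ge0,\tag{8}$$

where $K_C$ is its compression to the generators of type $C$. We again call the nonzero eigenvalues of the $K_C$ primitive.

**The common space.** Let $\mathcal A$ be the Polish space of families $(T_x)$ of rapidly decaying real matrices, smooth in $x$, whose integral $K$ is multiplicative. No positivity is required. Written in the symbols $y_{C,k}$, this space depends only on $\mathcal B$, and it contains $\mathcal T_{\mathcal G}$. An element is *finite* if it has finitely many nonzero entries. Truncating the lists of generators shows that finite elements are dense.

Let $\Gamma$ consist of the multiplicative operators $\gamma$ that fix all but finitely many generators, send the others to finite combinations of monomials, and have invertible blocks $\gamma_C$. By triangularity, $\Gamma$ is a group. Each $\gamma$ alters only factors from a fixed finite list. So conjugation by $\gamma$ is a homeomorphism of $\mathcal A$ that preserves traces. We write $\gamma\cdot T$ for this action.

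### A2.2 MOVING THE PRIMITIVE EIGENVALUES

Call $T\in\mathcal T_{\mathcal G}$ *good* if the following hold for some $d\ge0$:

- Its matrices vanish outside $E_d\times E_d$.
- All eigenvalues of $K|_{E_d}$ are simple and nonzero.
- The map from local operators on $E_d$ to the monic characteristic polynomials of their blocks $K_C$ is a submersion at $K$.

At a good point, every small change of the primitive eigenvalues that respects complex conjugation comes from a small local change of $K$. The constant kernel $\mathbf 1$ is good, with $d=0$.

**Lemma 4.** *Good kernels with $d\ge1$ are dense in $\mathcal T_{\mathcal G}$.*

*Proof.* Truncation to $E_d$ preserves locality. The last two conditions are Zariski-open in the free parameters of a local operator on $E_d$. So it suffices to find one such operator that satisfies them, and it need not be positive.

Assign reciprocals of distinct primes to the pairs (node, nonconstant letter). Let $\lambda_m$ be their product over a monomial $m$. If $m$ has support $Q$, put

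$$Km=\lambda_m\,m\prod_{i\in\mathrm{Pa}(Q)\setminus Q}(1+e_1(a_i)).$$

This operator is local and triangular, with distinct nonzero eigenvalues $\lambda_m$. The primitive ones belong to generators.

Fix a generator $m$, and let $A$ be the ancestral closure of its support. The eigenvector $\xi_m=\lim_t\lambda_m^{-t}K^tm$ involves only $A$. Its coefficients are nonnegative, and the coefficient of $m$ is one. Hence $\xi_m\ge\lambda_m^{-n}K^nm$ coefficientwise. So some monomial $m^*$ with support $A$ has a positive coefficient in $\xi_m$.

Since $A$ is linked and ancestral, $Km^*$ is a free parameter. Add $\tau\xi_m$ to it. On functions of $A$, this is a rank-one perturbation with range spanned by $\xi_m$. It moves $\lambda_m$ at a nonzero rate and fixes the other eigenvalues there. On functions of an ancestral set that does not contain $A$, it changes nothing.

Order the generators by the sizes of their ancestral closures. The Jacobian of the primitive eigenvalues along these perturbations is then triangular with nonzero diagonal. ∎

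### A2.3 THE SIMULATION LEMMA

**Lemma 5.** *Let $T$ be good, and let $U$ be an open neighborhood of $T$ in $\mathcal T_{\mathcal G}$. Then $\overline{\Gamma\cdot U}$ is a neighborhood of $T$ in $\mathcal A$.*

*Proof.* It suffices to show that every finite $T'\in\mathcal A$ close enough to $T$ lies in $\overline{\Gamma\cdot U}$. Write $K'=\int T'_x\,dx$. Call the generators in $E_d$ *old* and the others *new*.

*Step 1: making the old part local.* Let $\lambda$ be a primitive eigenvalue of $K$ of type $C$, with eigenvector $\xi_\lambda\in E_d\cap E[C]$. Since $\lambda$ is simple, $K'$ has a nearby eigenvalue $\lambda'$ with eigenvector $\xi'_\lambda\in E[C]$, tending to $\xi_\lambda$ as $T'\to T$. The identity $\xi'_\lambda=K'\xi'_\lambda/\lambda'$ shows that this vector is finite and converges in every weighted norm.

By goodness, there is a local $K^\flat$ on $E_d$, tending to $K$, whose primitive eigenvalues are the $\lambda'$. Let $\xi^\flat_\lambda\to\xi_\lambda$ be its eigenvectors. Choose all eigenvectors compatibly with complex conjugation.

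By (8), the products of the $\xi^\flat_\lambda$ over disjoint types form an eigenbasis of $E_d$. Those with types inside $C$ span $E_d\cap E[C]$. Send each product to the corresponding product of the $\xi'_\lambda$, and fix the new generators. This defines a real multiplicative $\gamma$ with $K'\gamma=\gamma K^\flat$ on $E_d$.

There are finitely many old monomials, and sizes multiply. So $\gamma\to I$ in operator norm on $\ell^1$ weighted by any positive or negative power of size. Hence $\gamma\in\Gamma$ eventually, and $\gamma^{-1}T'\gamma\to T$. Replacing $T'$ by this conjugate, we may assume that $K'|_{E_d}=K^\flat$.

*Step 2: adding a reset signal.* Let $\Omega_0=\{\bot_0,1,\dots,d\}$ and $\Omega=\Omega_0\cup\{\bot_1,\dots,\bot_n\}$. For small $\delta>0$, identify letters linearly with functions on $\Omega$:

$$e_0=1,\qquad e_k=\mathbb 1_{\{k\}}\ \ (1\le k\le d),\qquad e_{d+k}=\delta^{-(n+1)^k}\mathbb 1_{\{\bot_k\}}\ \ (1\le k\le n).$$

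This identification respects locality. It makes $K^\flat$ a signed transition matrix on $\Omega_0^n$.

Define a signed transition matrix $K^\bot$ on $\Omega^n$ as follows. A node with a parent in a state $\bot_k$, $k\ge1$, moves to $\bot_{k-1}$ for the largest such $k$. The remaining nodes move by their joint marginal under $K^\flat$. That marginal is well defined because all their parents are in $\Omega_0$. The operator $K^\bot$ on $E_{d+n}$ is local.

The *level* of a monomial in $E_{d+n}$ is the largest $k\ge1$ for which it contains $e_{d+k}$, or zero if there is none. We have:

- **(a)** If $m$ has level zero, then $K^\bot m-K^\flat m$ contains only monomials of positive level.
- **(b)** If $m$ has level $k\ge1$, then $K^\bot m$ contains only monomials of level greater than $k$.

For (a), restrict to $\Omega_0^n$. For (b), note that $K^\bot m$ vanishes on configurations with no node in $\bot_{k+1}$. In particular, it is zero if $k=n$.

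A monomial has at most $n$ letters, so the chosen scaling gives $K^\bot=K^\flat+O(\delta)$. Fix $\delta$ so small that $T+(K^\bot-K)\in U$ in the case $K^\flat=K$.

*Step 3: encoding the new generators.* Assign to each new generator $y=y_{C,k}$ its own letter, of index $O(k)$ and greater than $d+n$. Call all letters of index greater than $d+n$ *marks*. Let $\iota y$ carry the mark of $y$ at every node of $N(C)$ and be constant elsewhere. It is a generator of type $C$. Let $\iota$ fix the old generators, and extend it multiplicatively. It is injective on monomials and increases sizes at most polynomially.

Let $N$ be a node set, and let $\phi\in E_{d+n}$ not involve $N$. Define $\Lambda_N\phi$ by substituting $\bot_n$ at every child of $N$ and then applying $K^\bot$. The result does not involve $N$.

Call a monomial *admissible* if it has the form $\iota(y_1\cdots y_k)\phi$, where $k\ge0$, the $y_l$ are new with disjoint types $C_l$, and $\phi\in E_{d+n}$ does not involve $N=\bigcup_lN(C_l)$. Define

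$$K''\big(\iota(y_1\cdots y_k)\phi\big)=\iota\big(K'(y_1\cdots y_k)\big)\,\Lambda_N\phi.\tag{9}$$

Set $K''m=0$ for inadmissible $m$, and put

$$T''_x=K''+\iota(T'_x-K')\iota^{\top}.$$

We check that $K''$ is local. The first two conditions follow directly from (9). For the third, suppose the supports of $m$ and $m'$ have disjoint parent sets. Each $N(C)$ is connected, so $mm'$ is admissible exactly when both $m$ and $m'$ are. No node in either support is a child of the other support. Therefore both factors in (9) split as required.

As $T'\to T$, the columns (9) with $k\ge1$ tend to zero in every weighted norm. So $T''$ tends to the element of $U$ fixed in Step 2. Positivity is an open condition, so $T''\in U$ when $T'$ is close enough to $T$.

*Step 4: the extra marked generators contribute no eigenvalues.* Call a generator *mixed* if it contains a mark but is not of the form $\iota y$. The image of a non-mixed generator has no mixed factors. So $K''_C$ induces an operator on the quotient by the non-mixed generators. We claim that this operator is nilpotent.

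Inadmissible monomials are killed. Under (9), the set $N$ of marked nodes can only shrink. It therefore suffices to treat the diagonal block for each fixed $N\neq\emptyset$. In that block the factor $\phi$ evolves by $\Lambda_N$.

The operator $\Lambda_N$ describes a signed chain outside $N$ in which the children of $N$ always move to $\bot_n$. Induction on $1\le t\le n$ shows that after $t$ steps:

- a node at directed distance $h\le t$ from $N$ is in state $\bot_{n+1-h}$;
- no other node is in a state $\bot_k$ with $k>n-t$.

After $n$ steps, all descendants of $N$ are thus in fixed states. The non-descendants evolve autonomously. Hence $\Lambda_N^n\phi$ involves only nodes that share no source with $N$.

A product of $\iota(y_1\cdots y_k)$, $k\ge1$, with a monomial on those nodes is a generator only if it equals some $\iota y$. It is never a mixed generator. This proves the claim.

*Step 5: scaling away the extra generators.* The matrix $K''$ is finite, so only finitely many mixed generators occur in it. Change basis among those of each type to make the nilpotent operators strictly triangular. This change belongs to $\Gamma$.

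Assign degrees to generators, and extend them additively to monomials:

- Old generators and the $\iota y$ have degree zero.
- Unmarked generators of level $k\ge1$ have degree $-k$.
- Each mixed generator that occurs has degree greater than that of every monomial in its image.
- All remaining generators have degree zero.

The third requirement can be met by induction on the type and then on the triangular order.

Let $\gamma_\tau y=\tau^{\deg y}y$. Passing to $\gamma_\tau^{-1}T''\gamma_\tau$ multiplies the entry from $m$ to $m'$ by $\tau^{\deg m-\deg m'}$. This leaves $\iota(T'_x-K')\iota^\top$ unchanged.

Now let $\tau\to0$. By (a), (b) and the choice of degrees, the image of $\iota y$ tends to $\iota K'y$ for each generator $y$, old or new. The images of all other generators tend to zero. By multiplicativity,

$$\gamma_\tau^{-1}T''\gamma_\tau\longrightarrow\iota T'\iota^\top.$$

Since $T'$ is finite, the limit is conjugate to $T'$ by a finite type-preserving permutation of the generators. Hence $T'\in\overline{\Gamma\cdot U}$. ∎

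For a nonempty open $O\subset\mathcal F_{\mathcal G}$, define

$$D(O)=\overline{\Gamma\cdot\Phi(O)},\qquad \mathcal Z(O)=\overline{\{(F,\gamma\cdot\Phi(F)):F\in O,\ \gamma\in\Gamma\}},$$

with closures taken in $\mathcal A$ and in $O\times\mathcal A$. The space $\mathcal Z(O)$ is Polish. By continuity, $\Phi(F)$ and $T$ have the same traces whenever $(F,T)\in\mathcal Z(O)$.

**Lemma 6.** *Both projections of $\mathcal Z(O)$ are category-preserving. If $\mathcal R\subset\mathcal M_{\mathcal G}$ is comeager, then every $T\in D(O)$ outside a meager subset of $\mathcal A$ has the same traces as $\Phi(F)$ for some $F\in O\cap\pi^{-1}(\mathcal R)$.*

*Proof.* Every nonempty open subset of $\mathcal Z(O)$ contains a set $\mathcal Z(O)\cap(O'\times W)$, where $O'$ and $W$ are nonempty and open and $\gamma\cdot\Phi(O')\subset W$ for some $\gamma$. The first projection of this set is $O'$.

By Lemmas 2 and 4, $U=\Phi(O')$ is open and contains a good $T$. The second projection contains $(\Gamma\cdot U)\cap W$. By Lemma 5, this is dense in a neighborhood of $\gamma\cdot T$. Both projections are therefore category-preserving.

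For the last claim, use Lemma 1 to pull $\mathcal R$ back to $\mathcal Z(O)$ and push it forward to $\mathcal A$. ∎

## A3 PROOFS OF THE IDENTIFIABILITY RESULTS

**Lemma 7.** *Regular models are comeager in $\mathcal M_{\mathcal G}$.*

*Proof.* Minimality is clearly open and dense.

*Completeness.* By duality, we need each operator and its transpose to have dense range in the continuous functions. Coming within $1/k$ of a given trigonometric basis function is an open condition. To show that it is dense, start from polynomial kernels using letters up to a large index $d$.

- Add $\delta\sum_{k=1}^de_k(z_j)e_{d+k}(z_j')$ to each $p_j$. The range of the transition operator then contains $E_d$.
- Alternatively, add $\delta\sum_{k=1}^de_k(z_j)e_k(z_j')$. The image of a monomial $m\in E_d$ is then $\delta^{|\operatorname{supp}m|}m$ plus lower powers of $\delta$. The Gram determinant of these images is a nonzero polynomial in $\delta$. So the transpose maps onto $E_d$ for small $\delta\ne0$.
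- Add $\delta\phi(z)\psi(x)$ to $g$, where $\psi$ is an unused basis function. This puts $\phi$ in the range of the emission operator. For its transpose, add $\delta\sum_\psi\phi_\psi(z)\psi(x)$ over all nonconstant monomials $\psi$ in letters up to $d$, with distinct unused basis functions $\phi_\psi$.

*Variability.* This condition is open by compactness. For density, approximate each $\log p_j$ by a trigonometric polynomial. Add $\delta\cos2\pi(z_j'-kz_j)$, with $k$ above all degrees, and normalize. Among the $2n$ functions, only the two belonging to $j$ contain frequency $k$ in $z_j$. They contain it as a sine and a cosine of the same argument. Independence follows.

*Non-resonance.* Let $U$ and $V$ be the operators of $\prod f_j$ and $\prod v_j$. Both are multiplicative. The model $\pi(F)$ has transition operator $UV$, while $\Phi(F)$ has $K=VU$. The blocks $U_CV_C$ and $V_CU_C$ have the same nonzero eigenvalues, with multiplicity. By Lemma 1, it suffices to work in $\mathcal T_{\mathcal G}$.

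Having a primitive eigenvalue of every type is an open condition. So is having no nontrivial relation with exponents in $[-k,k]$ among the primitive eigenvalues of modulus at least $1/k$. Both statements follow from continuity of the nonzero spectrum of compact operators. Both conditions are dense by Lemma 4. Intersect over $k$. ∎

**Proof of Theorem 1, part 1.** Let $K$ now denote the transition operator, $G$ the emission operator and $\rho>0$ the stationary density. For large $|\zeta|$,

$$\sum_{t\ge1}\zeta^{-t}\,\mathbb E[\phi(\mathbf x_0)\psi(\mathbf x_t)]=\int\rho\,(G\phi)\,K(\zeta-K)^{-1}G\psi.$$

The right side is meromorphic on $\mathbb C\setminus\{0\}$. Since $G$ has dense range, its poles, over all $\phi$ and $\psi$, form exactly the nonzero spectrum $\Sigma$ of $K$. So the laws of the pairs determine $\Sigma$.

By (8), $\Sigma$ consists of the products of primitive eigenvalues with pairwise disjoint types. Non-resonance makes factorization into primitive eigenvalues unique. The primitive eigenvalues are therefore the elements of $\Sigma\setminus\{1\}$ that are not products of two such elements.

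For primitive $\lambda$, let

$$\Sigma_\lambda=\{\lambda'\text{ primitive}:\lambda\lambda'\in\Sigma\}.$$

These are exactly the primitive eigenvalues whose types are disjoint from that of $\lambda$. Every type occurs, including every singleton. Hence

$$\mathrm{type}(\lambda)\subset\mathrm{type}(\lambda')\iff\Sigma_\lambda\supset\Sigma_{\lambda'}.$$

Thus $\Sigma$ determines the ordered set $(\mathcal B,\subset)$. Its minimal elements are the sources, and each member is the union of the minimal elements below it. This determines $\mathcal B$ up to isomorphism. ∎

**Proof of Theorem 1, part 2.** The two graphs have the same space $\mathcal A$. In both, the uniform factorized model gives the good kernel $\mathbf 1$. By Lemmas 2 and 5, $D(\mathcal F_{\mathcal G})\cap D(\mathcal F_{\tilde{\mathcal G}})$ is a neighborhood of $\mathbf 1$.

By Lemma 6 and Baire's theorem, some $T$ in this neighborhood has the same traces as both $\Phi(F)$ and $\Phi(\tilde F)$, where $\pi(F)\in\mathcal R$ and $\pi(\tilde F)\in\tilde{\mathcal R}$. By (7), these models are twins. ∎

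**Proof of Theorem 2.** Fix $\varepsilon>0$ and let $\tilde O=\{F\in\mathcal F_{\tilde{\mathcal G}}:\nu(\pi F)<\varepsilon\}$. This set is open. Lemma 3, applied to the coordinates of $x$, gives $D(\tilde O)=D(\mathcal F_{\tilde{\mathcal G}})$.

Let $F\in\mathcal F_{\mathcal G}$ consist of trigonometric polynomials in letters up to $d$. For each node $k$ in the image of $\varphi$, multiply the kernels $v_j$ over $j\in\varphi^{-1}(k)$, and likewise the $f_j$. In all kernels, restrict the corresponding blocks of $a$, $z$ and $b$ to Kronecker curves. Give the remaining nodes of $\tilde{\mathcal G}$ uniform kernels.

Since $\varphi$ preserves edges, (3) shows that for large $L$ this defines $\tilde F\in\mathcal F_{\tilde{\mathcal G}}$. Moreover, $\Phi(\tilde F)=S\Phi(F)S^\top$, where $S$ is the substitution map on $E_d$.

By (3), $S$ is an isometry, and it sends a monomial with support $Q$ to a combination of monomials with support $\varphi(Q)$. It is multiplicative and preserves types, because $\varphi$ preserves source sets. So it extends to an orthogonal element of $\Gamma$. Hence $\Phi(F)\in\Gamma\cdot\Phi(\tilde F)$. Polynomial $F$ are dense, so

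$$D(\mathcal F_{\mathcal G})\subset D(\tilde O).$$

Apply Lemma 6 to $\tilde O$ and $\tilde{\mathcal R}$. Pull the exceptional meager set back to $\mathcal Z(\mathcal F_{\mathcal G})$, and push its complement forward to $\mathcal M_{\mathcal G}$. By Lemma 1, the image is comeager. By (7), each model in it has a twin in $\tilde{\mathcal R}$ with noise level below $\varepsilon$. Intersect over $\varepsilon=1/k$. ∎

**Proof of Theorem 3.** Factorize the transitions of $\mathbf c_t$ as in A1.3. This gives an open map $\pi:\mathcal F\to\mathcal N$ with dense image. Regard each $F\in\mathcal F$ as a network with hidden variables $\mathbf c_t$, outputs $(\mathbf z_t,b)$ and side input $\mathbf z_{t-1}$. Only the coordinates of $\mathbf z_t$ see the side input. Then $\Phi(F)$ is the transition kernel of the Markov chain $(\mathbf z_t,b_t)$, so it determines the law of $(\mathbf z_t)_t$.

Changing variables by $h$ in both $\mathbf z_{t-1}$ and $\mathbf z_t$ defines a homeomorphism $h_*$ of $\mathcal T$. Indeed, (T1)–(T2) constrain only the marginal on $b$, which is unchanged. The change of variables replaces $\prod_ig_i$ by a joint kernel. So Lemma 3 gives

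$$h_*\Phi(\mathcal F)\subset\overline{\Phi(\mathcal F)}.$$

By Lemmas 1 and 2, $\overline{\Phi(\mathcal F)}\setminus\Phi(\pi^{-1}\mathcal R)$ is meager in $\mathcal T$. Since $h_*\Phi$ is open, a generic $F$ satisfies $h_*\Phi(F)=\Phi(\tilde F)$ for some $\tilde F$ with $\pi(\tilde F)\in\mathcal R$. Pushing this comeager set forward by $\pi$ completes the proof. ∎
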